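\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\ld}[1]{\mathsf{#1}}
\newcommand{\ach}{\ld{a}_{ch}}
\newcommand{\conv}{\circledast}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\perr}{\prob_{\mathrm{e}}}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Proof of the Stability Condition\\ for the Min-Sum Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an LDPC ensemble $(\lambda,\rho)$ under min-sum (MS) decoding on a
binary-input memoryless symmetric channel with Bhattacharyya parameter $\beta$.
Bhattad, Rathi and Urbanke showed that the error-free density is stable if
$\beta\lambda'(0)\rho'(1)<1$, and that the error probability in density
evolution stays away from zero if $\beta\lambda'(0)\rho'(1)>1$.

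We give a short, self-contained proof of both statements. The first follows
from a pointwise inequality at the check nodes. For the second, we attach to
each message a weight under which it is as likely to be wrong as right, and we
bound one moment of that weight. The argument does not use belief propagation,
channel degradation or large deviations.

When $\beta\lambda'(0)\rho'(1)>1$, the same proof gives an explicit lower bound
on the asymptotic error probability, valid for every initial density that
overlaps its mirror image.
\end{abstract}

\section{Introduction}
The min-sum (MS) decoder finds a most likely codeword of a tree code
\cite{Wiberg}, and it is a common low-complexity substitute for belief
propagation (BP). Its densities lack the symmetry on which the analysis of BP
is built. Nevertheless, it was shown in \cite[Lemma~1]{BRU} that the two
decoders have the same stability condition. Our aim is to prove this result by
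simpler means.

In \cite{BRU}, sufficiency rests on a check node inequality for the
Bhattacharyya parameter, which is proved by splitting double integrals and
reducing to two-point densities. The inequality also appears, for polar codes,
in \cite[Lemma~7]{CTS}. In \cite{HA}, a closely related recursive bound on the
MS error probability had been obtained from a union bound on the tree code. We
only add the remark that the inequality holds pointwise, and we claim no
novelty for this half.

The converse is the harder half. In \cite{BRU} it is deduced from the
optimality of BP on a tree and the converse for BP \cite[Theorem~5]{RSU}. The
proof of the latter, see also \cite{MCT}, compares a symmetric density with an
erasure density and uses the monotonicity of BP under degradation. It then
linearizes a block of $n$ iterations and invokes the large deviation rate of a
sum of $n$ channel values. The one-step lower bound in \cite{HA} is more
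elementary, but it has twice the channel error probability in place of the
Bhattacharyya parameter, so it does not reach the threshold in general. In
\cite{LU}, a converse for MAP decoding is derived by exploring the Tanner graph
for cycles of degree-two bit nodes with a negative sum of channel values.

Can the converse be seen directly from the MS rule? Take a path of degree-two
bit nodes from the root of the computation tree to a leaf. Negating the channel
values on this path negates the root message. If we weight each of these values
$L$ by $e^{-L/2}$, it becomes as likely as $-L$, and so the weighted error
probability is exactly $1/2$. We average the weight over all such paths. When
the stability condition is strictly violated, the average has a bounded moment
of some order $p>1$, and H\"older's inequality finishes the proof.

The averaged weight is a classical object. It is the martingale of a
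multiplicative cascade \cite{KP} or branching random walk \cite{Biggins}, and
our moment estimate is of the kind used in \cite{KP}. Reweighting along one
path is the change of measure of \cite{Lyons}, and in \cite{ACHZ} the same
martingale shows that a weak signal on a path of a tree cannot be reliably
detected. What we have not found in earlier work is its use to balance the
output of a decoder. No result from these papers is needed below.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:stab} proves the
stability condition and extends the converse to other initial densities.
Section~\ref{sec:conclusion} concludes, and the Appendix verifies the two
properties of the weights.

\section{Definitions and Preliminaries}
\label{sec:prelim}
Let the polynomials $\lambda(x)=\sum_j\lambda_jx^{j-1}$ and
$\rho(x)=\sum_k\rho_kx^{k-1}$ be the edge-perspective degree distributions of
the bit and check nodes. Messages lie in $(-\infty,\infty]$, with
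$e^{-\infty}=0$. A \emph{density} is any probability law on this set. If $X$
has density $\ld{a}$, then
\[
B(\ld{a})=\E\big[e^{-X/2}\big],\qquad \perr(\ld{a})=\E[h(X)],
\]
where $h(x)=(1-\sgn x)/2$. Since $h(x)\le e^{-x/2}$, we have
$\perr(\ld{a})\le B(\ld{a})$.

The all-zero codeword is sent over a binary-input memoryless symmetric (BMS)
channel, whose log-likelihood ratio $L$ has density $\ach$. Channel symmetry
says that the measure $e^{-x/2}\ach(dx)$ on $\R$ is \emph{even}, i.e.,
invariant under $x\mapsto-x$. Hence
\[
\phi(s)=\int_{\R}e^{-sx}\,\ach(dx)
\]
satisfies $\phi(s)=\phi(1-s)$ and $\phi(1)=\phi(0)\le1$. This Laplace transform
is therefore finite on $[0,1]$ and differentiable on $(0,1)$, and
$\phi'(1/2)=0$. We write
\[
\beta=B(\ach)=\phi(1/2),\quad \mu=\lambda'(0)\rho'(1),\quad \kappa=\beta\mu .
\]

An MS check node with inputs $x_1,\dots,x_n$ sends
\begin{equation}\label{eqn:check}
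x_1\boxtimes\dots\boxtimes x_n=\prod_i\sgn(x_i)\cdot\min_i|x_i| ,
\end{equation}
read as $\infty$ if $n=0$. This rule is \emph{odd in each input}: if an input
is finite, then the output is finite, and negating that input negates the
output.

Density evolution is the recursion
$\ld{a}_{t+1}=\ach\conv\lambda(\rho(\ld{a}_t))$. In terms of random variables,
a message $X_{t+1}$ with density $\ld{a}_{t+1}$ is generated as follows, all
draws being independent. Draw a bit degree $j$ from $\lambda$ and $j-1$ check
degrees from $\rho$. Feed each check node of degree $k$ with $k-1$ copies of
$X_t$. Add the $j-1$ outputs to a channel value $L$.

We say that a random variable $W\ge0$ \emph{balances} $X$ if $\E W=1$ and,
under the probability measure $W\,d\!\prob$, the variable $X$ is finite and has
an even law. In that case $\E[W h(X)]=1/2$. By channel symmetry,
$e^{-L/2}/\beta$ balances $L$ whenever $\beta>0$.

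\section{Stability Condition and Perturbations of the Error-Free Density}
\label{sec:stab}
We begin with the result of \cite{BRU}.

\begin{lemma}\label{lemma:stab}
Fix a pair $(\lambda,\rho)$ and a BMS channel, and run MS density evolution
from $\ld{a}_0=\ach$. If
\[
\kappa=B(\ach)\lambda'(0)\rho'(1)<1,
\]
there is a $\xi=\xi(\lambda,\rho,\ach)>0$ such that $B(\ld{a}_t)\le\xi$ for
some $t$ implies $B(\ld{a}_{t+n})\to0$ and $\perr(\ld{a}_{t+n})\to0$ as
$n\to\infty$. If $\kappa>1$, then $\liminf_{t\to\infty}\perr(\ld{a}_t)>0$.
\end{lemma}

\begin{IEEEproof}
Let $\kappa<1$. The output $y$ of (\ref{eqn:check}) is at least $\min_ix_i$.
Indeed, equality holds if no input is negative, and $y\ge-|x_i|=x_i$ if
$x_i<0$. Thus $e^{-y/2}\le\sum_ie^{-x_i/2}$, and taking expectations gives
$B(\rho(\ld{a}_t))\le\rho'(1)B(\ld{a}_t)$. As $B$ is multiplicative at the bit
nodes,
\[
B(\ld{a}_{t+1})\le g\big(B(\ld{a}_t)\big),\qquad
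g(x)=\beta\lambda\big(\rho'(1)x\big).
\]
If $g(0)=0$, pick $\eta\in(\kappa,1)$. Since $g'(0)=\kappa$, there is a $\xi>0$
with $g(x)\le\eta x$ on $[0,\xi]$. Then $B(\ld{a}_t)\le\xi$ implies
$\perr(\ld{a}_{t+n})\le B(\ld{a}_{t+n})\le\eta^n\xi$. If instead
$g(0)=\beta\lambda_1>0$, then $B(\ld{a}_t)\ge g(0)$ for all $t$, and the claim
is vacuous for $\xi=g(0)/2$.

Now let $\kappa>1$. We generate a weight $W_t$ together with each message,
starting from $W_0=e^{-X_0/2}/\beta$. To form $X_{t+1}$, use independent copies
of the pair $(X_t,W_t)$. If the bit node has degree two, let
$(X^{(i)},W^{(i)})$, $1\le i\le N$, be the pairs entering its single incoming
check node. Otherwise let $N=0$. Set
\begin{equation}\label{eqn:weight}
W_{t+1}=\frac{e^{-L/2}}{\kappa}\sum_{i=1}^{N}W^{(i)} .
\end{equation}
Note that $\E N=\mu$. Put $r=\E[N(N-1)]/\mu=\rho''(1)/\rho'(1)$. By
Lemma~\ref{lemma:weight} in the Appendix, $W_t$ balances $X_t$, and for $1<p<2$
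the moments $m_t=\E W_t^p$ satisfy
\begin{equation}\label{eqn:moment}
m_{t+1}\le\theta(p)\,(m_t+r),\qquad\theta(p)=\mu\kappa^{-p}\phi(p/2).
\end{equation}
We have $\theta(1)=1$, and $\phi'(1/2)=0$ gives $\theta'(1)=-\ln\kappa<0$. Fix
$p\in(1,2)$ with $\theta=\theta(p)<1$. Since $m_0=\phi(p/2)/\beta^p$ is finite,
(\ref{eqn:moment}) gives $\limsup_t m_t\le\theta r/(1-\theta)$. By H\"older's
inequality and $0\le h\le1$,
\[
\tfrac12=\E[W_t\,h(X_t)]\le m_t^{1/p}\,\perr(\ld{a}_t)^{1-1/p}.
\]
Therefore
\begin{equation}\label{eqn:floor}
\liminf_{t\to\infty}\perr(\ld{a}_t)\ge
\left(\frac{1-\theta}{2^p\,\theta\,r}\right)^{1/(p-1)}>0 .
\end{equation}
Here $r>0$, because $\kappa>1$ forces $\rho'(1)>1$.
\end{IEEEproof}

Bounded degrees are only a convenience. If $\lambda$ and $\rho$ are power
series with $\rho'(1)<\infty$, the first half is unchanged. In the second half,
also set $N=0$ when the check degree exceeds a cutoff, chosen so that
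$\beta\,\E N>1$. The proof then applies with $\mu=\E N$, $\kappa=\beta\mu$ and
$r=\E[N(N-1)]/\mu$.

In \cite{BRU} it is asked whether the converse persists when density evolution
starts close to the error-free density $\delta_\infty$, and this is confirmed
there for erasure perturbations. The next lemma covers a much larger class. Let
$\check{\ld{a}}$ denote the image under $x\mapsto-x$ of the restriction of
$\ld{a}$ to $\R$. We say that $\ld{a}$ \emph{overlaps its mirror image} if
$\ld{a}$ and $\check{\ld{a}}$ are not mutually singular.

\begin{lemma}\label{lemma:local}
Let $\kappa>1$, and let $p$, $\theta$ and $r$ be as above. Then
(\ref{eqn:floor}) holds for every initial density $\ld{a}_0$ that overlaps its
mirror image. It still holds if (\ref{eqn:check}) is replaced by any measurable
check node rule that is odd in each input.
\end{lemma}

\begin{IEEEproof}
The measure $\nu=\min(\ld{a}_0,\check{\ld{a}}_0)$ on $\R$ is even, nonzero and
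at most $\ld{a}_0$. So
\[
W_0=\frac{1}{\nu(\R)}\,\frac{d\nu}{d\ld{a}_0}(X_0)
\]
is bounded and balances $X_0$. The proof of (\ref{eqn:floor}) uses only that
$W_0$ balances $X_0$, that $m_0<\infty$, and that the rule is odd in each
input.
\end{IEEEproof}

The bound does not depend on how close $\ld{a}_0$ is to $\delta_\infty$. The BP
rule and the scaled MS rule are odd in each input, so the converse for BP is a
special case. Some assumption on $\ld{a}_0$ is needed. On the erasure channel
with $\lambda_1=0$, a point mass at a finite $K>0$ produces only positive
messages, and the error probability is zero at every iteration.

\section{Conclusion}
\label{sec:conclusion}
We proved the stability condition for MS decoding directly from the message
passing rules. Sufficiency holds because a check node never outputs less than
its smallest input. The converse holds because, for $\kappa>1$, a weight with a
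bounded $p$-th moment makes the message as likely to be wrong as right.

The critical case $\kappa=1$ is not treated here or in \cite{BRU}. It would
also be interesting to find a similar weight for non-binary ensembles, where
the sign change has to be replaced by the action of a larger group.

\appendix
\begin{lemma}\label{lemma:weight}
Let $\kappa>0$, let $W_0$ balance $X_0$, and define $W_t$ by
(\ref{eqn:weight}). Then $W_t$ balances $X_t$ for every $t$, and
(\ref{eqn:moment}) holds for $1<p<2$.
\end{lemma}

\begin{IEEEproof}
Assume that $W_t$ balances $X_t$. By independence,
$\E W_{t+1}=\beta\mu/\kappa=1$. By (\ref{eqn:weight}), the measure
$W_{t+1}\,d\!\prob$ is a mixture of probability measures $Q_{n,i}$,
$1\le i\le n$, where $Q_{n,i}$ is obtained by conditioning on $N=n$ and
weighting by $(e^{-L/2}/\beta)\,W^{(i)}$. This weight is a product, so
$L,X^{(1)},\dots,X^{(n)}$ remain independent under $Q_{n,i}$, while $L$ and
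$X^{(i)}$ are now finite with even laws. Negating both $L$ and $X^{(i)}$ thus
preserves the joint law, and it negates the finite message
\[
X_{t+1}=L+\big(X^{(1)}\boxtimes\dots\boxtimes X^{(n)}\big).
\]
So $X_{t+1}$ has an even law under each $Q_{n,i}$, and $W_{t+1}$ balances it.

For the moment bound, $w\mapsto w^{p-1}$ is subadditive on $[0,\infty)$, so
\[
\Big(\sum_{i=1}^NW^{(i)}\Big)^{p}\le
\sum_{i,j=1}^NW^{(i)}\big(W^{(j)}\big)^{p-1}.
\]
Given $N$, each of the $N$ diagonal terms has mean $m_t$. Each of the $N(N-1)$
other terms has mean $\E W_t\cdot\E W_t^{p-1}\le1$, by Jensen's inequality. The
right side therefore has mean at most $\mu(m_t+r)$. Multiplying by
$\kappa^{-p}\,\E[e^{-pL/2}]=\kappa^{-p}\phi(p/2)$ gives (\ref{eqn:moment}).
\end{IEEEproof}

\end{document}
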